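\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Size}{\mathrm{Size}}
\newcommand{\Var}{\mathrm{Var}}

\title{Leave-One-Out Set Sizes in Conformal Prediction: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usefulness of a conformal predictor depends on the size of its sets, which one would like to know before deployment. For sets built from the soft-rank e-variable at a constant level, Gauthier, Bach and Jordan showed that a leave-one-out average over $n$ calibration points estimates the expected test-time size with error $O_P(1/\sqrt n)$. We derive their theorem from one deterministic fact: deleting a data point moves this average by $O(1/n)$. That fact bounds both the bias and the variance, in classification and in regression, so no comparison with population e-values is needed. The proof is self-contained and controls the mean squared error. A further estimate extends the result to unbounded scores with finite variance.
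\end{abstract}

\section{INTRODUCTION}

Conformal prediction \citep{vovk2005} turns the output of a fitted model into a set of plausible labels. It uses a calibration sample $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal Y$, $i=1,\dots,n$, and requires that this sample and the test point $Z_{n+1}=(X_{\rm test},Y_{\rm test})$ be jointly exchangeable. For a level $\alpha\in(0,1)$, the resulting set satisfies
\begin{equation}
\label{eq:cp}
\mathbb P\big(Y_{\rm test}\in\hat C_n^\alpha(X_{\rm test})\big)\ge 1-\alpha .
\end{equation}
This guarantee leaves open how large the set will be. \citet{dhillon2024} study that question for rank-based sets. For sets based on e-values, \citet{gauthier2026} let each calibration point act in turn as the test point, and tune their coverage policies by averaging the sizes obtained. Their main result (Theorem~2.6 there) says that, for constant $\alpha$, this average lies within $O_P(1/\sqrt n)$ of the expected test-time size. The same rate is known for leave-one-out estimates of miscoverage in backward conformal prediction \citep{gauthier2025,liu2026,meghrazi2026}.

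The original proof of the size theorem is the only one we know. In classification, it pairs each vector of e-values with a population version, normalized by the true mean score, and splits the error into three terms. One is handled by Hoeffding's inequality. The other two measure the cost of passing to population e-values, in probability on the calibration sample and in expectation at the test point. They rest on two estimates for ratios with random denominators, imported from \citet{gauthier2025}. A union bound joins the pieces, and regression receives its own probabilistic argument.

We compare the leave-one-out average only with itself, on a sample with one point more or one point fewer. Adding the test point gives a statistic whose expectation is exactly the target, which controls the bias. Deleting a calibration point controls the variance. Both changes are $O(1/n)$, because the mean of $n$ bounded numbers moves by $O(1/n)$ when one of them is dropped. The population e-values, the two imported estimates, Hoeffding's inequality and the union bound all become unnecessary. In particular, we never have to show that a denominator is close to its expectation.

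The tools are classical. The expectation identity for leave-one-out averages goes back to \citet{luntz1969}. The variance bound is that of \citet{efron1981}, and we include its standard short proof \citep[see][Section~3.1]{boucheron2013}. Analyzing leave-one-out estimates through their stability is the approach of \citet{devroye1979} and \citet{bousquet2002}, and the latter is the closest precedent for our argument. \citet{celisse2016} and \citet{abou2019} combine stability with inequalities of Efron--Stein type. Our contribution is to observe that this approach applies to soft-rank set sizes, where it reduces the theorem to a few lines of arithmetic.

\section{METHOD}

We first fix the sets and the two notions of size, all taken from \citet{gauthier2026}. We then view the leave-one-out average as a sequence indexed by the sample size.

\subsection{Conformal e-prediction}

Let $S:\mathcal X\times\mathcal Y\to\mathbb R_+$ be a fixed score function, and write $S_i=S(X_i,Y_i)$. The soft-rank e-variable \citep{wang2022,koning2025,balinsky2024} divides the test score by the mean of all $n+1$ scores. Its expectation is at most one, so Markov's inequality gives \eqref{eq:cp} for
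\[
\hat C_n^\alpha(x)=\{y: E_n(x,y)<1/\alpha\},
\qquad
E_n(x,y)=\frac{S(x,y)}{\frac1{n+1}\big(S(x,y)+\sum_{i=1}^nS_i\big)} .
\]

\begin{definition}[Set size]
In classification with $K=|\mathcal Y|<\infty$ labels, the size is the smoothed count
\begin{equation}
\label{eq:class}
\Size\big(\hat C_n^\alpha(x)\big)=\sum_{y\in\mathcal Y}\phi\big(E_n(x,y)\big),
\qquad \phi(u)=\sigma\big(k(1/\alpha-u)\big),
\end{equation}
where $\sigma(z)=1/(1+e^{-z})$ and $k>0$ is fixed. In regression with $S(x,y)=|f(x)-y|$ and $(n+1)\alpha>1$, it is the interval length
\begin{equation}
\label{eq:reg}
\Size\big(\hat C_n^\alpha(x)\big)=\frac{2\sum_{i=1}^nS_i}{(n+1)\alpha-1}.
\end{equation}
\end{definition}

The quantity to be estimated is $\tau_n:=\E\big[\Size\big(\hat C_n^\alpha(X_{\rm test})\big)\big]$.

\subsection{Estimating the Size via a Leave-One-Out Procedure}

\begin{definition}[Leave-one-out average]
For $j\le m\le n+1$, let $V_{m,j}$ be the size of the set at $X_j$ calibrated on the $m-1$ points $\{Z_i:i\le m,\ i\ne j\}$. Put
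\[
A_m=\frac1m\sum_{j=1}^mV_{m,j},\qquad \Delta_m=A_m-A_{m-1}.
\]
\end{definition}

Each $A_m$ is a symmetric function of $Z_1,\dots,Z_m$. The estimator, written $\overline{\Size}_n$ by \citet{gauthier2026}, is $A_n$.

\begin{theorem}[Leave-one-out size at a constant level]
\label{thm:main}
Fix $\alpha\in(0,1)$. Let $Z_1,\dots,Z_n$ be i.i.d.\ and $Z_1,\dots,Z_{n+1}$ exchangeable, and consider either setting below.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Classification)} Size is measured by \eqref{eq:class}, and $0<S_{\min}\le S\le S_{\max}<\infty$.
\item \textbf{(Regression)} Size is measured by \eqref{eq:reg}, $n>1/\alpha$, and $0\le S_i\le S_{\max}<\infty$ for all $i$.
\end{enumerate}
Then, as $n\to\infty$,
\[
\E\big[(A_n-\tau_n)^2\big]=O\Big(\frac1n\Big),
\qquad\text{and hence}\qquad
|A_n-\tau_n|=O_P\Big(\frac1{\sqrt n}\Big).
\]
\end{theorem}

The second conclusion is Theorem~2.6 of \citet{gauthier2026}, whose condition $n>S_{\max}/S_{\min}$ in case~(i) plays no role here. The proof, in Appendix~\ref{app:main}, consists of the inequality
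\begin{equation}
\label{eq:key}
\E\big[(A_n-\tau_n)^2\big]\le n\,\E[\Delta_n^2]+\E[\Delta_{n+1}^2]
\end{equation}
and the deterministic bound
\begin{equation}
\label{eq:stable}
|\Delta_m|\le C/m ,
\end{equation}
where $C$ depends neither on $m$ nor on the data.

\begin{remark}[Exponential tails]
The original proof also yields a deviation bound of order $\sqrt{\log(1/\delta)/n}$, and so does \eqref{eq:stable}. Two calibration samples that differ in one point coincide once it is deleted, so their values of $A_n$ differ by at most $c=2C/n$. By \citet{mcdiarmid1989}, a function of $n$ independent variables with this property deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/(nc^2))$. Appendix~\ref{app:main} shows that $\tau_n-\E[A_n]=\E[\Delta_{n+1}]$. Therefore, with probability at least $1-\delta$,
\[
|A_n-\tau_n|\le C\sqrt{\frac{2\log(2/\delta)}n}+\frac C{n+1}.
\]
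In case (i) this holds for every $n\ge2$, with $C=K\big(1+kS_{\max}^2/(4S_{\min}^2)\big)$.
\end{remark}

\subsection{Unbounded Scores}

Bounds on the score exclude common examples, such as absolute residuals under Gaussian noise. Inequality \eqref{eq:key} only asks that $\Delta_m$ be small in mean square, and a second moment suffices for this. The following extension, proved in Appendix~\ref{app:moment}, is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[Scores with finite variance]
\label{prop:moment}
Fix $\alpha\in(0,1)$, and let $Z_1,\dots,Z_{n+1}$ be i.i.d.\ with $\E[S_1^2]<\infty$. In classification, suppose also that $S>0$. Then $\E[(A_n-\tau_n)^2]=O(1/n)$ for both sizes \eqref{eq:class} and \eqref{eq:reg}.
\end{proposition}

\section{CONCLUSION}

We have shown that the $1/\sqrt n$ rate for leave-one-out set sizes follows from the $O(1/n)$ influence of a single observation. Classification and regression share the same probabilistic step, which also applies to scores with finite variance.

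Like the original theorem, our results concern a constant level. A coverage policy trained on the calibration sample changes when a point is deleted, so an analysis of that case along these lines would also need to control the stability of training.

\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{PROOF OF THEOREM \ref{thm:main}}
\label{app:main}

\begin{theorem}[Theorem~\ref{thm:main}, restated]
Let the calibration points be i.i.d.\ and jointly exchangeable with the test point. In either setting (i) or (ii), $\E[(A_n-\tau_n)^2]=O(1/n)$ and $|A_n-\tau_n|=O_P(1/\sqrt n)$.
\end{theorem}

\begin{proof}
Take $n$ large enough for $A_{n-1}$ to be defined.

\emph{Step 1: inequality \eqref{eq:key}.}
The test-time size is $V_{n+1,n+1}$. By exchangeability all the $V_{n+1,j}$ have the same law, so $\tau_n=\E[A_{n+1}]$ and
\[
\E\big[(A_n-\tau_n)^2\big]=\Var(A_n)+\big(\E[\Delta_{n+1}]\big)^2 .
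\]
It remains to show that $\Var(A_n)\le n\,\E[\Delta_n^2]$, which is the Efron--Stein inequality. The maps $P_i=\E[\,\cdot\mid Z_1,\dots,Z_i]-\E[\,\cdot\mid Z_1,\dots,Z_{i-1}]$ are orthogonal projections of $L^2$ with mutually orthogonal ranges, and $\sum_{i\le n}P_iA_n=A_n-\E[A_n]$. Let $A^{(i)}$ be the statistic $A_{n-1}$ computed on the calibration sample without $Z_i$. Independence gives $P_iA^{(i)}=0$. Using symmetry in the last equality, we get
\[
\Var(A_n)=\sum_{i=1}^n\big\|P_i(A_n-A^{(i)})\big\|_2^2\le\sum_{i=1}^n\big\|A_n-A^{(i)}\big\|_2^2=n\,\E[\Delta_n^2].
\]

\emph{Step 2: inequality \eqref{eq:stable}.}
The running means $\bar u_m$ of any numbers $u_1,u_2,\ldots\in[0,b]$ satisfy
\begin{equation}
\label{eq:mean}
|\bar u_m-\bar u_{m-1}|=\frac{|u_m-\bar u_{m-1}|}m\le\frac bm .
\end{equation}
In case (ii), averaging \eqref{eq:reg} over the held-out point gives
\begin{equation}
\label{eq:regmean}
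A_m=\frac{2(m-1)}{m\alpha-1}\,\bar S_m=\Big(\frac2\alpha+O\Big(\frac1m\Big)\Big)\bar S_m ,
\end{equation}
so \eqref{eq:stable} follows from \eqref{eq:mean} with $b=S_{\max}$.

In case (i), applying \eqref{eq:mean} to $V_{m,1},\dots,V_{m,m}\in[0,K]$ gives
\begin{equation}
\label{eq:outer}
|\Delta_m|\le\frac Km+\frac1{m-1}\sum_{j<m}|V_{m,j}-V_{m-1,j}| .
\end{equation}
Each of the $K$ terms of $V_{m,j}$ has the form $\phi(s/d)$, where $s=S(X_j,y)$ and $d$ is a mean of $m$ scores. Passing to $V_{m-1,j}$ drops $S_m$ from this mean, which moves $d$ by at most $S_{\max}/m$, again by \eqref{eq:mean}. Since $|\phi'|\le k/4$, the map $d\mapsto\phi(s/d)$ has slope at most $kS_{\max}/(4S_{\min}^2)$ on $[S_{\min},S_{\max}]$. Hence
\[
|\Delta_m|\le\frac Km\Big(1+\frac{kS_{\max}^2}{4S_{\min}^2}\Big).
\]

In both cases, \eqref{eq:key} and \eqref{eq:stable} give $\E[(A_n-\tau_n)^2]\le2C^2/n$. By Markov's inequality, $\mathbb P(\sqrt n\,|A_n-\tau_n|\ge t)\le2C^2/t^2$ for every $t>0$.
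\end{proof}

The assumptions enter in separate places. Exchangeability identifies the bias, and independence of the calibration points bounds the variance. Step~1 otherwise needs only that the sizes be square integrable. The constants $S_{\min}$ and $S_{\max}$ appear only in Step~2, which involves no probability.

\section{PROOF OF PROPOSITION \ref{prop:moment}}
\label{app:moment}

\begin{proposition}[Proposition~\ref{prop:moment}, restated]
Let $Z_1,\dots,Z_{n+1}$ be i.i.d.\ with $\E[S_1^2]<\infty$, and let $S>0$ in classification. Then $\E[(A_n-\tau_n)^2]=O(1/n)$.
\end{proposition}

\begin{proof}
The sizes are square integrable, so \eqref{eq:key} holds and it suffices to prove that $\|\Delta_m\|_2=O(1/m)$. In regression this follows from \eqref{eq:regmean}, because $\|\bar S_m\|_2\le\|S_1\|_2$ and $\|\bar S_m-\bar S_{m-1}\|_2\le2\|S_1\|_2/m$.

In classification we measure changes of the e-values on a logarithmic scale. For $u>0$ and $z=k(1/\alpha-u)$, the bound $\sigma'(z)\le e^{-|z|}$ gives
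\[
|u\phi'(u)|=(k/\alpha-z)\,\sigma'(z)\le k/\alpha+1=:L .
\]
As $\phi$ takes values in $[0,1]$ and $L\ge1$, it follows that $|\phi(u)-\phi(v)|\le L\min\{1,|\log(u/v)|\}$ for all $u,v>0$.

Fix $m\ge3$ and $j<m$, and set
\[
r=m-1,\qquad T=\sum_{i<m,\ i\ne j}S_i,\qquad W=\frac{rS_m}{T+S_m}.
\]
Thus $W$ is the soft-rank e-variable of $S_m$ among the $r$ scores $(S_i)_{i\le m,\,i\ne j}$. For a label $y$ with $s=S(X_j,y)$, the arguments of $\phi$ in $V_{m-1,j}$ and $V_{m,j}$ are $u=rs/(T+s)$ and $v=(r+1)s/(T+s+S_m)$. Therefore $|\log(u/v)|\le1/r+S_m/T$. Since $\min\{1,S_m/T\}\le2S_m/(T+S_m)$, summing over labels gives
\begin{equation}
\label{eq:W}
|V_{m,j}-V_{m-1,j}|\le\frac{KL(1+2W)}r .
\end{equation}

To bound $\E[W^2]$, put $\mu=\E[S_1]>0$ and $\rho=\E[S_1^2]/\mu^2$. Let $B$ be the event that the mean of these $r$ scores is below $\mu/2$. Chebyshev's inequality gives $\mathbb P(B)\le4\rho/r$, and outside $B$ we have $W\le2S_m/\mu$. The soft-rank e-variables of the $r$ scores sum to $r$, and $B$ is symmetric in these scores. Hence $W\le r$ and $\E[W\mathbf 1_B]=\mathbb P(B)$, so
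\[
\E[W^2]\le4\rho+r\,\mathbb P(B)\le8\rho .
\]
Inequality \eqref{eq:outer} used no bound on the scores. Combined with \eqref{eq:W}, it yields
\[
\|\Delta_m\|_2\le\frac Km+\frac{KL\big(1+2\sqrt{8\rho}\big)}{m-1}=O\Big(\frac1m\Big). \qedhere
\]
\end{proof}

\end{document}
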